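# Identifiability and consistency in penalized function-on-function regression with estimated smoothing parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coefficient surfaces in function-on-function regression are routinely estimated with roughness penalties whose weights are chosen by restricted maximum likelihood (REML). Since a good fit is compatible with arbitrarily large errors in the surface, it is not clear that such estimates recover the surface even in identifiable models. We settle this question without assumptions on the eigenvalues or eigenfunctions of the covariate. For one smoothing parameter, we prove an oracle inequality for the estimation error whose constant does not depend on the design. It implies that the REML estimate is consistent whenever the surface is identifiable, and that otherwise its limiting error is minimax up to a constant. For the usual tensor product penalty with two smoothing parameters, consistency holds for all identifiable models if and only if the number of basis functions in the response direction stays bounded. If this number grows, however slowly, the estimate can diverge for an identifiable Gaussian covariate with infinitely differentiable paths. The results yield a computable diagnostic and a simple countermeasure.

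## 1 Introduction

A function-on-function regression is usually fitted in order to interpret its coefficient surface $\beta(s,t)$. Scheipl and Greven (2016) showed how badly this can go wrong: fits with nearly identical predictions had estimation errors many orders of magnitude apart. They proved that the penalized estimate is unique exactly if the kernel of the design does not overlap the null space of the penalty.

Uniqueness does not imply accuracy, and their theory treats the smoothing parameters as fixed. They left estimated smoothing parameters open, while warning that very small estimates can destabilize a fit without any overlap. The question behind their study thus remains: *if the data identify the surface, does the REML-tuned estimate find it?* REML sees only the distribution of the responses, and directions in which the covariate barely varies have almost no influence on it. These same directions dominate the estimation error.

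Existing theory answers other questions. Cai and Yuan (2012) need no alignment between covariance and penalty, but study prediction. Rates for the coefficient itself assume a common eigenbasis, a link condition, or a source condition involving the covariance (Yuan and Cai, 2010; Cardot and Johannes, 2010; Comte and Johannes, 2012; Gupta et al., 2024). Mostafaiy (2026) obtains consistency from injectivity alone, with deterministic tuning. Pathak et al. (2023) characterize minimax risks for general designs over a known ellipsoid. The recent study of the REML-tuned surface by Scheipl (2026) is mainly empirical, and its asymptotic result excludes estimated smoothing parameters.

For inverse problems, likelihood-based tuning has been analyzed under prescribed spectral decay or under norm equivalences between operator and penalty (Lukas, 1995; Knapik et al., 2016; Jia et al., 2018; Bochkina and Rodrigues, 2019). The general theory of Rousseau and Szabó (2017) requires a loss for which suitable tests exist. Jahn (2022) treats general compact operators, using a purpose-built rule for spectral cut-off. We know of no guarantee for the estimation error of REML under an arbitrary design.

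We prove such a guarantee for one smoothing parameter (Theorem 3.1) and deduce that identifiability is sufficient for consistency (Theorem 3.2). We then determine when this remains true for two smoothing parameters (Theorem 3.4). The proofs borrow the chaining of ordered smoothers from Kneip (1994) and Bellec and Yang (2020). They also use a modulus of continuity to pass from prediction to estimation, as in Donoho (1994) and Knapik and Salomond (2018).

Section 2 defines the model and the estimator. Section 3 states the results and their practical consequences, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Model and Data Structure

Consider the model
$$Y_i(t)=\int_0^1X_i(s)\beta(s,t)\,ds+\varepsilon_i(t),\qquad i=1,\dots,n.$$
The $X_i$ are independent copies of a process $X\in L^2[0,1]$ with $E\|X\|^2<\infty$. Put $\Gamma=E(X\otimes X)$, which is the covariance operator if $X$ is centered, and define $A:L^2\to\mathbb R^n$ by $(Av)_i=\langle X_i,v\rangle$.

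In $s$-direction we penalize the $m$-th derivative, $m\ge1$, on the Sobolev space $H^m$:
$$J_s(v)=\int (v^{(m)})^2=\sum_j\alpha_j\langle v,e_j\rangle^2 .$$
The $e_j$ form an orthonormal basis of smooth functions, $\alpha_1=\dots=\alpha_m=0$, and the remaining eigenvalues increase with $\alpha_j\asymp j^{2m}$. We write $P_s$ for the associated operator. In $t$-direction, let $\psi_k$ be the orthonormal eigenbasis of a penalty of order $m'\ge1$. Its eigenvalues are $b_1=\dots=b_{m'}=0$ and $b_k\asymp k^{2m'}$ for $k>m'$.

Write $\beta(s,t)=\sum_k\beta_k(s)\psi_k(t)$. We observe $T$ coordinates of each response,
$$y_k=A\beta_k+\sigma\xi_k\in\mathbb R^n,\qquad k=1,\dots,T,\tag{1}$$
where the $\xi_k$ are independent standard normal vectors, independent of the covariates, and $\sigma>0$ is unknown. We call the $k$-th equation *block* $k$.

The fit uses $K$ basis functions in $t$-direction, where $m'<K\le T/5$, and both $K$ and $T$ may depend on $n$. Like Scheipl and Greven, we disregard approximation error: $\beta_k\in H^m$ for $k\le K$, and $\beta_k=0$ for $k>K$. The norm $\|\beta\|^2=\sum_k\|\beta_k\|^2$ is the $L^2$ norm of the surface. The penalty is
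$$J_\lambda=\lambda_sJ_s+\lambda_tJ_t,\qquad J_s(\beta)=\sum_kJ_s(\beta_k),\qquad J_t(\beta)=\sum_kb_k\|\beta_k\|^2 .$$
In the *two-parameter* fit, $\lambda=(\lambda_s,\lambda_t)$ is estimated. In the *one-parameter* fit, $J_\lambda=\lambda J$ with $J=J_s+\rho J_t$ for a fixed $\rho>0$. All smoothing parameters are positive.

Stacking the blocks gives a linear model
$$y=D\beta+\sigma\xi\in\mathbb R^N,\qquad \hat\beta_\lambda=\arg\min_u\{\|y-Du\|^2+J_\lambda(u)\}.\tag{2}$$
Let $P_\lambda$ be the operator of $J_\lambda$, and let $p$ be the dimension of its kernel. Absence of kernel overlap means that $D$ is injective on $\ker P_\lambda$. Let $Q$ then project onto $(D\ker P_\lambda)^\perp$, a space of dimension $\nu=N-p$. On this space put
$$z=Qy,\qquad G_\lambda=QDP_\lambda^+D^*Q,\qquad S_\lambda=G_\lambda(I+G_\lambda)^{-1},$$
where $P_\lambda^+$ is the pseudoinverse. The hat matrix is $H_\lambda=(I-Q)+S_\lambda$, and the minimum in (2) equals $V(\lambda)=z^\top(I-S_\lambda)z$.

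With $\sigma^2$ profiled out, REML minimizes
$$\ell(\lambda)=-\log\det(I-S_\lambda)+\nu\log V(\lambda)$$
(Wahba, 1985; Wood, 2011). We let $\hat\lambda$ be any measurable choice with $\ell(\hat\lambda)\le\inf\ell+1$, and set $\hat\beta=\hat\beta_{\hat\lambda}$. Two measures of the effective dimension of a fit will be used:
$$d(\lambda)=\operatorname{tr}S_\lambda^2,\qquad \Phi(\lambda)=-\log\det(I-S_\lambda)-\operatorname{tr}S_\lambda .$$

## 3 Identifiability and Consistency

### 3.1 The estimation error in finite samples

Our first result concerns any model of the form (2) with $J_\lambda=\lambda J$. Here $D$ is a fixed bounded operator on a Hilbert space of finite or infinite dimension, and $J$ has an orthonormal eigenbasis with eigenvalues $0=a_1=\dots=a_p<a_{p+1}\le\cdots$. We assume:

- **(A1)** $D$ is injective on $\ker J$.
- **(A2)** $\operatorname{rank}D\le\nu/4$.
- **(A3)** $a_h/h\le c_J\,a_j/j$ whenever $p<h<j$.

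Condition (A1) excludes kernel overlap. Condition (A2) leaves residual degrees of freedom for estimating $\sigma$; in model (1) it follows from (A1) and $K\le T/5$. Condition (A3) concerns only the penalty. It holds for $J_s+\rho J_t$ with $c_J$ independent of $K$ (Appendix A.3).

Define
$$\kappa(\lambda)=\|(D^*D+P_\lambda)^{-1}\|=\sup_{v\ne0}\frac{\|v\|^2}{\|Dv\|^2+\lambda J(v)}.$$
This number is finite exactly if (A1) holds, so it is a quantitative version of the overlap criterion. Note that $\kappa(\lambda)$ is nonincreasing and $\lambda\kappa(\lambda)$ is nondecreasing.

**Theorem 3.1.** *For each $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, $p$ and $c_J$, with the following property. Assume (A1)–(A3), $\nu\ge C$ and $J(\beta)<\infty$. With probability at least $1-\delta$,*
$$\|\hat\beta-\beta\|^2\le C\,\kappa(\hat\lambda)\{\hat\lambda J(\beta)+\sigma^2\}\tag{3}$$
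*and*
$$\|\hat\beta-\beta\|^2\le C\inf_\lambda\ \kappa(\lambda)\{\lambda J(\beta)+\sigma^2\Phi(\lambda)\},\tag{4}$$
*where the infimum runs over all $\lambda$ with $d(\lambda)\ge1/4$ and $\Phi(\lambda)\le\nu/10$.*

*Proof.* See Appendix A.2.

Two facts drive the theorem. First, REML spends only as many degrees of freedom as the roughness of the truth supports: $d(\hat\lambda)\lesssim1+\hat\lambda J(\beta)/\sigma^2$. Second, the noise in the estimate has squared norm at most of order $\sigma^2\kappa(\lambda)(1+d(\lambda))$, uniformly in $\lambda$. It matters that both statements involve $\operatorname{tr}S_\lambda^2$, since for a general design the usual degrees of freedom $\operatorname{tr}S_\lambda$ can be far larger.

### 3.2 Consistency with one smoothing parameter

We return to model (1). Suppose that $\ker\Gamma\cap\ker J_s=\{0\}$. Then (A1) holds with probability tending to one, and
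$$\omega_0=\max\{\|v\|^2:\ \Gamma v=0,\ J_s(v)\le1\}$$
is finite. It vanishes exactly if smooth surfaces are identifiable, that is, if $\ker\Gamma\cap H^m=\{0\}$.

**Theorem 3.2.** *Consider the one-parameter fit with any sequence $K=K_n$, and assume $\ker\Gamma\cap\ker J_s=\{0\}$. For each $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$ and the penalty, such that for all $R,\eta>0$,*
$$\limsup_{n\to\infty}\ \sup_{J(\beta)\le R^2}\Pr\big(\|\hat\beta-\beta\|^2>C\omega_0R^2+\eta\big)\le\delta .$$
*Conversely, for every $n$, every estimator $\tilde\beta$ satisfies*
$$\sup_{J(\beta)\le R^2}\Pr\big(\|\tilde\beta-\beta\|^2\ge\omega_0R^2\big)\ge1/2 .$$
*In particular, $\hat\beta$ is consistent for all smooth surfaces if and only if they are identifiable.*

*Proof.* See Appendix A.3.

The case $\omega_0>0$ is the population version of what Scheipl and Greven call simple non-identifiability. There, REML attains the smallest possible limiting error up to a constant that does not depend on the covariate.

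The oracle inequality also gives rates. As a benchmark, fix the design and put $\lambda_R=\sigma^2/R^2$. Choose $v$ attaining $\kappa(\lambda_R)$, scaled so that $\|Dv\|^2+\lambda_RJ(v)=\sigma^2$. Then $J(v)\le R^2$ and $\|Dv\|\le\sigma$. Any test between $v$ and $-v$ therefore errs with probability at least $\Pr(N(0,1)>1)>0.15$ under one of them. Hence every estimator has squared error at least $\sigma^2\kappa(\lambda_R)$ with that probability, somewhere in the ball $J(\beta)\le R^2$.

**Corollary 3.3.** *In the setting of Theorem 3.2, let $K$ be fixed. The following bounds hold uniformly over $J(\beta)\le R^2$.*

*a) If the eigenvalues of $\Gamma$ decay at least exponentially, then $\|\hat\beta-\beta\|^2=O_p(\sigma^2\kappa(\lambda_R)\log^2n)$.*

*b) If $\langle\Gamma v,v\rangle\asymp\sum_jj^{-2r}\langle v,e_j\rangle^2$ for some $r>1/2$, and $E\langle X,v\rangle^4\lesssim\langle\Gamma v,v\rangle^2$, both uniformly in $v$, then $\|\hat\beta-\beta\|^2=O_p(n^{-2m/(2m+2r+1)})$.*

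*Proof.* See Appendix A.4.

By a), REML is minimax up to a factor $\log^2n$ for such spectra, whatever the eigenfunctions are. By b), it attains the known minimax rate under a link condition (Cardot and Johannes, 2010; Yuan and Cai, 2010).

### 3.3 The effect of a second smoothing parameter

Now let REML choose both parameters, over $\lambda_t>0$ and $0<\lambda_s\le\bar\lambda_n$. The upper limit is any sequence with $\bar\lambda_n\ge1$ and $\log\bar\lambda_n=o(n)$, so it may exceed every power of $n$.

**Theorem 3.4.** *The two-parameter fit is consistent for every covariate with $\ker\Gamma=\{0\}$ and every fixed surface in the model if and only if $K_n$ is bounded. More precisely:*

*a) If $K_n$ is bounded and $\ker\Gamma=\{0\}$, then $\|\hat\beta-\beta\|\to0$ in probability.*

*b) Let $K_n$ be unbounded. Let $\beta(s,t)=\theta(s)\psi_{m'+1}(t)$, where $\theta\in H^m$ is not a finite linear combination of the $e_j$. There is a centered Gaussian process $X$ with infinitely differentiable paths and $\ker\Gamma=\{0\}$ such that $\|\hat\beta-\beta\|\to\infty$ in probability along a subsequence.*

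*Proof.* See Appendices A.5 and A.6.

With first-order penalties, part b) applies to $\beta(s,t)=s\cos(\pi t)$.

The mechanism is specific to the tensor product penalty. With many blocks, REML selects a large $\lambda_t$, which acts on each block $k>m'$ as a ridge penalty. The estimate of $\theta$ is then close to its projection on the leading principal components, and this projection can be much rougher than $\theta$. REML responds to the roughness by making $\lambda_s$ small. But the first $m'$ blocks are penalized through $\lambda_s$ alone, so their noise explodes.

### 3.4 Diagnostics, practical recommendations and countermeasures

**Diagnostics.** In the one-parameter fit of model (1), the supremum defining $\kappa$ is attained in the first block, so
$$\kappa(\lambda)=\|(A^*A+\lambda P_s)^{-1}\|.\tag{5}$$
Like the overlap criterion, this requires only the $s$-direction. By (3), the two numbers $\hat\lambda\kappa(\hat\lambda)$ and $\kappa(\hat\lambda)$ bound the squared error per unit of roughness and per unit of noise variance, up to a constant. We recommend reporting both. They register exact overlap, near overlap and small estimated smoothing parameters on a common scale.

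**Countermeasures.** A check for exact kernel overlap cannot detect the failure in Theorem 3.4 b), because there is no overlap. The failure is prevented by restricting $\lambda_t/\lambda_s$ to a fixed finite grid. Theorem 3.2 applies to each ratio on the grid, so by a union bound any data-driven choice among them is consistent in every identifiable model.

## 4 Conclusion and Discussion

With one smoothing parameter, REML recovers the coefficient surface whenever the model permits it, and its error obeys a single inequality for all designs. With two smoothing parameters, identifiability guarantees consistency precisely if the response basis is bounded. Estimating the smoothing parameters can thus create arbitrarily large artifacts in a fully identifiable model.

The results assume independent Gaussian errors, exactly observed covariates and a surface of finite roughness. Scheipl (2026) shows empirically that dependent errors make REML undersmooth, and we do not cover that case. Our constants are not calibrated for confidence sets, and we do not claim that (4) is minimax for every design. Finally, the covariance in Theorem 3.4 b) has large spectral gaps. How often this failure occurs with real covariates is an empirical question.

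## A Proofs

Dividing $y$ and $\beta$ by $\sigma$ leaves the choice of $\lambda$ unchanged, so we set $\sigma=1$.

### A.1 Auxiliary results

This subsection assumes (A1) and (A2) and covers both fits. Put $\mu=QD\beta$, $\zeta=Q\xi$, $\tau(\lambda)=\operatorname{tr}S_\lambda$ and
$$q(\lambda)=\mu^\top(I-S_\lambda)\mu=\min_u\{\|D(u-\beta)\|^2+J_\lambda(u)\}\le J_\lambda(\beta).$$
The minimizer is the noise-free estimate, which we denote by $\bar\beta$ when $\lambda=\hat\lambda$. Hats and primes indicate evaluation at $\hat\lambda$ and $\lambda'$.

In terms of the decreasingly ordered eigenvalues $s_j$ of $S_\lambda$, we have $\Phi=\sum_j\int_0^{s_j}u(1-u)^{-1}du$. At most $\nu/4$ of the $s_j$ are nonzero, so
$$d\le2\Phi,\qquad \tau\le\nu/4,\qquad \tau^2\le\nu d/4 .\tag{6}$$
If $\lambda\le\lambda'$ coordinatewise, then $S\succeq S'$. Hence $\tau,d,\Phi$ are nonincreasing and $q$ is nondecreasing. Moreover,
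$$(\tau-\tau')^2\le\tfrac\nu4\sum_j(s_j-s_j')^2\le\tfrac\nu2(\Phi-\Phi').\tag{7}$$
Differentiation gives $\Phi(\lambda)-\Phi(c\lambda)=\int_1^cd(u\lambda)\,du/u$. Since $d(u\lambda)\ge d(\lambda)/u^2$ for $u\ge1$, we get
$$\Phi(\lambda)-\Phi(2\lambda)\ge\tfrac38d(\lambda),\qquad \Phi(\lambda/2)-\Phi(\lambda)\le\tfrac32d(\lambda).\tag{8}$$
In model (1), the integral identity and (8) also hold blockwise.

The residual term of the likelihood is
$$V=\|\zeta\|^2-\tau+q-W,\qquad W=\zeta^\top S\zeta-\tau-2\mu^\top(I-S)\zeta .$$
Let $w=1$ for one parameter and $w=(1+|\log\lambda_s|)^{1/4}$ for two.

**Lemma A.1.** *There is a random variable $U$, bounded in probability uniformly over all designs, penalties and $\beta$, such that for all $\lambda$,*
$$2|W|+\big|\|\zeta\|^2-\nu\big|\,\tau/\nu\ \le\ \mathcal E(\lambda):=U\,w\,(1+d+q)^{3/4}.$$

*Proof.* The second term is at most $\nu^{-1/2}|\|\zeta\|^2-\nu|\sqrt d$, which has the required form.

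For the first term, standard bounds for Gaussian linear and quadratic forms show that the subexponential norm of $W-W'$ is at most a constant times $\operatorname{dist}(\lambda,\lambda')$, where
$$\operatorname{dist}^2=\|S-S'\|_F^2+\|(S-S')\mu\|^2 .$$
If $S\succeq S'$, these two terms are at most $d-d'$ and $q'-q$, respectively. Partitioning the range of $d-q$ therefore covers any totally ordered subset of $\{d+q\le x\}$ by $O(\eta^{-2})$ balls of radius $\eta\sqrt x$, for $0<\eta\le1$.

For two parameters, restrict also to a strip $\log\lambda_s\in[i,i+1]$, and obtain $\lambda'$ by rounding $\log\lambda_s$ up to a grid of mesh $\eta$. Then $G'\preceq G\preceq e^\eta G'$. This implies $S'\preceq S\preceq e^\eta S'$ and $I-S'\preceq e^\eta(I-S)$. Consequently $\operatorname{dist}^2\le\eta^2d+\eta(e^\eta-1)q$ and $d'+q'\le3x$. Each grid line is totally ordered, so $O(\eta^{-3})$ balls of radius $O(\eta\sqrt x)$ suffice.

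The chaining inequality bounds the subexponential norm of the supremum of the increments by a constant times the integral of the logarithmic covering numbers (van der Vaart and Wellner, 1996, Corollary 2.2.5). At a single point, $W$ has subexponential norm $O(\sqrt x)$. Thus $\sup|W|$ over each set above has subexponential norm $O(\sqrt x)$.

Take a union bound over $x=2^l$ and over the strips. The probability that $|W|>t\,w(1+d+q)^{3/4}$ for some $\lambda$ is at most
$$\sum_{i\in\mathbb Z}\sum_{l\ge0}2\exp\{-ct(1+|i|)^{1/4}2^{l/4}\},$$
with a universal $c>0$. This tends to zero as $t\to\infty$. ∎

**Lemma A.2.** *On an event whose probability tends to one as $\nu\to\infty$, uniformly over designs and $\beta$, the following holds. Let $\hat\lambda,\lambda'$ be any points with $\ell(\hat\lambda)\le\ell(\lambda')+2$. Put $\hat\sigma^2=\hat V/\nu$ and $\mathcal E_*=\hat{\mathcal E}+\mathcal E'$. Then $2/3\le\hat\sigma^2\le3+2\hat q/\nu$, and*
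$$\tfrac23(\hat\Phi-\Phi'-2)-\hat\tau(\hat\tau-\tau')/\nu\le q'-\hat q+\mathcal E_*\qquad\text{if }\lambda'\ge\hat\lambda,\tag{9}$$
$$\tfrac16\hat\Phi+\tfrac12\hat q\le q'+3\Phi'+6+\mathcal E_*\qquad\text{if }\Phi'\le\nu/10,\tag{10}$$
$$\tfrac34\hat q-q'\le\hat\sigma^2(\Phi'-\hat\Phi+2)+\mathcal E_*\qquad\text{if }\lambda'\le\hat\lambda.\tag{11}$$

*Proof.* We have $V\le2\|\zeta\|^2+2q$. Also, $V$ is at least the squared distance of $\xi$ from the image of $D$, a chi-squared variable with at least $3\nu/4$ degrees of freedom. This gives the bounds on $\hat\sigma^2$.

Using $\log x\le x-1$, the likelihood comparison gives
$$\hat\sigma^2(\hat\Phi+\hat\tau-\Phi'-\tau'-2)\le V'-\hat V=\hat\tau-\tau'+q'-\hat q+\hat W-W'.$$
In the coefficient of $\hat\tau-\tau'$, substitute $\hat\sigma^2-1=(\|\zeta\|^2-\nu+\hat q-\hat\tau-\hat W)/\nu$. Since $|\hat\tau-\tau'|\le\nu/4$, Lemma A.1 yields
$$\hat\sigma^2(\hat\Phi-\Phi'-2)+\frac{(\hat q-\hat\tau)(\hat\tau-\tau')}{\nu}+\hat q-q'\le\mathcal E_* .$$

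If $\lambda'\ge\hat\lambda$, then $\hat q(\hat\tau-\tau')\ge0$. This proves (9) when $\hat\Phi-\Phi'\ge2$, and (9) is trivial otherwise. If $\lambda'\le\hat\lambda$, the fraction is at least $-\hat q/4$, which proves (11).

In general, (6) shows that the fraction is at least $-\hat q/4-\hat\Phi/2$. For $\Phi'\le\nu/10$ and $\nu\ge80$, we have $\hat\sigma^2(\Phi'+2)\le3\Phi'+6+\hat q/4$. Together with $\hat\sigma^2\hat\Phi\ge\frac23\hat\Phi$, this proves (10). ∎

**Lemma A.3.** *For one parameter, assume (A1) and (A3), and put $M=D^*D+P_\lambda$. With probability at least $1-\delta$,*
$$\|M^{-1}D^*\xi\|^2\le C\kappa(\lambda)(1+d(\lambda))\quad\text{for all }\lambda>0,$$
*where $C$ depends only on $\delta,p,c_J$.*

*Proof.* We first show that
$$\|M^{-1}\|_{HS}\le C\kappa\sqrt{1+d}.\tag{12}$$
Let $h-1$ be the number of eigenvalues of $H=DM^{-1}D^*$ above $1/2$, so that $p<h\le p+1+4d$. If the parameter space has dimension less than $h$, (12) is immediate.

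Otherwise, note that $M^{-1/2}D^*DM^{-1/2}$ has the same nonzero eigenvalues as $H$. Hence $\|Dv\|^2\le\lambda J(v)$ on a subspace of codimension $h-1$. This subspace contains a nonzero vector in the span of the first $h$ eigenvectors of $J$, so $\kappa\ge1/(2\lambda a_h)$. For $j>h$, the $j$-th eigenvalue of $M^{-1}$ is therefore at most $1/(\lambda a_j)\le2c_J\kappa h/j$. The first $h$ eigenvalues are at most $\kappa$. Summing squares gives (12).

Next, fix $x\ge1$ and $\lambda_0$ with $d(\lambda_0)\le x$. The eigenvectors of $H_\lambda$ do not depend on $\lambda$. Let $\Pi$ project onto those whose eigenvalue at $\lambda_0$ exceeds $1/2$. Then $\operatorname{rank}\Pi\le p+4x$, and for $\lambda\ge\lambda_0$,
$$\|(I-\Pi)H_\lambda\|_F\le2(\lambda_0/\lambda)\sqrt x .$$
Since $\|M^{-1}D^*\|\le\sqrt\kappa$, we have $\|M^{-1}D^*\Pi\xi\|\le\sqrt\kappa\,\|\Pi\xi\|$.

The remainder $f(\lambda)=M^{-1}D^*(I-\Pi)\xi$ tends to zero as $\lambda\to\infty$ and satisfies $\lambda\,\partial_\lambda f=-M^{-1}D^*(I-\Pi)(I-H)\xi$. By the Cauchy–Schwarz inequality for traces and (12),
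$$E\|\lambda\,\partial_\lambda f\|^2\le\operatorname{tr}\{M^{-1}D^*(I-\Pi)DM^{-1}\}\le\|M^{-1}\|_{HS}\|(I-\Pi)H\|_F\le C\kappa(\lambda)\,x\,\lambda_0/\lambda .$$
As $\kappa$ is nonincreasing,
$$E\sup_{\lambda\ge\lambda_0}\frac{\|f(\lambda)\|}{\sqrt{\kappa(\lambda)}}\le\int_{\lambda_0}^\infty\frac{E\|\lambda\,\partial_\lambda f\|}{\sqrt{\kappa(\lambda)}}\,\frac{d\lambda}\lambda\le C\sqrt x .$$

By monotone convergence, $Z_x=\sup_{d(\lambda)\le x}\|M^{-1}D^*\xi\|/\sqrt\kappa$ has mean at most $C\sqrt x$. It is a 1-Lipschitz function of $\xi$, so its variance is at most one. Thus $\Pr(Z_x>(C+t)\sqrt x)\le1/(t^2x)$. Summing over $x=1,2,4,\dots$ completes the proof. ∎

### A.2 Proof of Theorem 3.1

Work on an event of probability at least $1-\delta$ on which $U\le C$ and the conclusions of Lemmas A.2 and A.3 hold.

Apply (9) with $\lambda'=2\hat\lambda$. Since $\tau'\ge\hat\tau/2$, (6) gives $\hat\tau(\hat\tau-\tau')/\nu\le\hat d/8$. With (8), we obtain
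$$\hat d/8-4/3\le2\hat\lambda J(\beta)+C\{1+\hat d+2\hat\lambda J(\beta)\}^{3/4}.$$
Young's inequality then gives
$$\hat d\le C\{1+\hat\lambda J(\beta)\}.\tag{13}$$

Let $\Delta=\bar\beta-\beta$, and write $J(\cdot,\cdot)$ for the bilinear form of $J$. The normal equations give $\|D\Delta\|^2+\hat\lambda J(\Delta)=-\hat\lambda J(\beta,\Delta)$. Hence $J(\Delta)\le J(\beta)$ and $\|\Delta\|^2\le\kappa(\hat\lambda)\hat\lambda J(\beta)$. By Lemma A.3,
$$\|\hat\beta-\beta\|^2\le2\|\Delta\|^2+C\kappa(\hat\lambda)(1+\hat d),\tag{14}$$
and (3) follows from (13).

For (4), fix $\lambda$ in the stated range, so that $\Phi(\lambda)\ge1/8$. Inequality (10) with $\lambda'=\lambda$, the bound $d\le2\Phi$ and Young's inequality give $\hat q\le C\{\lambda J(\beta)+\Phi(\lambda)\}$. As $\|D\Delta\|^2\le\hat q$,
$$\|\Delta\|^2\le\kappa(\lambda)\{\hat q+\lambda J(\beta)\}\le C\kappa(\lambda)\{\lambda J(\beta)+\Phi(\lambda)\}.$$
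If $\hat\lambda\ge\lambda$, the last term of (14) is at most $C\kappa(\lambda)\Phi(\lambda)$ by monotonicity, and we are done.

Suppose $\hat\lambda<\lambda$, and put $\lambda'=\min\{\lambda,1/J(\beta)\}$. We claim that $\hat\lambda\ge\lambda'/C$. Indeed, if $\hat\lambda<\lambda'$, then $\hat q,q'\le1$, and $\hat d\le C$ by (13). So (9) gives $\hat\Phi-\Phi'\le C$. On the other hand,
$$\hat\Phi-\Phi'\ge d(\lambda')\log(\lambda'/\hat\lambda)\ge\tfrac14\log(\lambda'/\hat\lambda),$$
which proves the claim. By (13) and the monotonicity of $\lambda\kappa(\lambda)$,
$$\kappa(\hat\lambda)(1+\hat d)\le C\hat\lambda\kappa(\hat\lambda)\{1/\hat\lambda+J(\beta)\}\le C\kappa(\lambda)\{1+\lambda J(\beta)\}.$$
This proves (4). ∎

### A.3 Proof of Theorem 3.2

The eigenvalues of $J$ are $\alpha_j+\rho b_k$ with $k\le K$, and $p=mm'$. For $x\ge a_{p+1}$, the numbers of eigenvalues $<x$ and $\le x$ are both of order
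$$g(x)=x^{1/(2m)}\min\{K,x^{1/(2m')}\},$$
uniformly in $K$. Thus $j\asymp g(a_j)$ for $j>p$. Since $x/g(x)$ is nondecreasing, (A3) holds uniformly in $K$.

For $\epsilon>0$ let
$$\omega(\epsilon)=\max\{\|v\|^2:\ \langle\Gamma v,v\rangle/\epsilon+J_s(v)\le1\}.$$
This is finite, because $\Gamma+\epsilon P_s$ is injective and has compact resolvent. As $\epsilon\downarrow0$, the maximizers stay bounded in $H^m$. Along a subsequence they converge in $L^2$ to some $v$ with $\Gamma v=0$ and $J_s(v)\le1$. Hence $\omega(\epsilon)\downarrow\omega_0$.

By the law of large numbers, $A^*A/n\to\Gamma$ in operator norm almost surely. With (5), this gives
$$\epsilon n\,\kappa(\epsilon n)\to\omega(\epsilon)\quad\text{almost surely.}\tag{15}$$

We apply (4), conditionally on the covariates, with $\lambda=\epsilon n$. Almost surely and uniformly in $K$,
$$\Phi(\epsilon n)\le\operatorname{tr}G_{\epsilon n}\le\frac{\|A\|_{HS}^2}{\epsilon n}\Big(\frac{m'}{\alpha_{m+1}}+\sum_{k>m'}\frac1{\rho b_k}\Big)=O(1).$$
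Block $m'+1$ of $G_{\epsilon n}$ has an eigenvalue of at least $\|Ae_1\|^2/(\epsilon n\rho b_{m'+1})$. For small $\epsilon$ this eventually exceeds one, since $\langle\Gamma e_1,e_1\rangle>0$, and then $d(\epsilon n)\ge1/4$. The bound (4) is thus at most $C\omega(\epsilon)R^2+o(1)$. Choosing $\epsilon$ small proves the upper bound.

If $v$ attains $\omega_0$, the surfaces $\pm R\,v(s)\psi_1(t)$ lie in the ball and generate the same distribution. Their distance is $2R\sqrt{\omega_0}$, which proves the lower bound. ∎

### A.4 Proof of Corollary 3.3

By A.3 and monotonicity, $d(\lambda)\ge1/4$ eventually for any $\lambda=o(n)$.

a) Take $\lambda=\lambda_R$, and let $\gamma_j$ be the eigenvalues of $\Gamma$. Then $\Phi(\lambda)\le K\log\det(I+CA^*A)$. Hadamard's inequality in an eigenbasis of $\Gamma$ and Jensen's inequality give
$$E\Phi(\lambda)\le K\sum_j\log(1+Cn\gamma_j)=O(\log^2n).$$
Now apply (4).

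b) Take $\lambda=n^{1/(2m+2r+1)}$, $\epsilon=\lambda/n$ and $B=(\Gamma+\epsilon P_s)^{-1/2}$. The link condition gives
$$\operatorname{tr}(B\Gamma B)\lesssim\sum_j\frac{j^{-2r}}{j^{-2r}+\epsilon\alpha_j}\lesssim\lambda,\qquad \|B\|^2\lesssim\lambda^{2r}.$$
By the moment condition,
$$E\|B(A^*A/n-\Gamma)B\|_{HS}^2\le E\|BX\|^4/n\lesssim\lambda^2/n\to0 .$$
Hence $\kappa(\lambda)=O_p(\lambda^{2r}/n)$. Hadamard's inequality in the basis $e_j$ and Jensen's inequality give
$$E\Phi(\lambda)\lesssim\sum_j\log(1+Cj^{-2m-2r}/\epsilon)\lesssim\lambda .$$
So the bound (4) is $O_p(\lambda^{2r+1}/n)$, as claimed. ∎

### A.5 Proof of Theorem 3.4 a)

By passing to subsequences, we may take $K$ fixed. We use $\kappa$ as defined by (5), and a subscript $k$ for the contribution of block $k$. Block 1 depends only on $\lambda_s$. We need three facts.

(i) The hat matrix of every block is dominated by that of block 1. Hence $d(\lambda)\le K\{m+d_1(\lambda_s)\}$.

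(ii) We have $d_1(1)\to\infty$ almost surely. Indeed, for each $j$, eventually $\|Av\|^2\ge c_jn\|v\|^2$ on $\operatorname{span}(e_1,\dots,e_{m+j})$ for some $c_j>0$. So $j$ eigenvalues of $G_1$ tend to infinity.

(iii) At $\lambda_s=1$ and for any $h\ge m$, each $G_k$ is the sum of a matrix of rank at most $h$ and a nonnegative matrix of trace at most $\|A\|_{HS}^2/\alpha_{h+1}$. Taking $h\asymp n^{1/3}$ gives $\sup_{\lambda_t}\tau(1,\lambda_t)=O_p(n^{1/3})$ and $\Phi(1,1)=O_p(n^{1/3}\log n)$.

*Step 1: the fit.* If $\hat\lambda_s<1$, then $\hat\Phi\ge d_1(1)\log(1/\hat\lambda_s)$. In all cases, therefore, $\hat w^4\le1+\log\bar\lambda_n+\hat\Phi/d_1(1)$. By Young's inequality,
$$\hat{\mathcal E}\le(1+2\hat\Phi+\hat q)/24+CU^4\hat w^4 .$$
Inequality (10) with $\lambda'=(1,1)$, together with (ii) and (iii), now gives $\hat q=o_p(n)$. In particular, $\hat\sigma^2\le4$ with probability tending to one.

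*Step 2: the bias.* For $\Delta_k=\bar\beta_k-\beta_k$, the normal equations give
$$\|A\Delta_k\|^2+\hat\lambda_sJ_s(\Delta_k)+\hat\lambda_tb_k\|\Delta_k\|^2=-\hat\lambda_sJ_s(\beta_k,\Delta_k)-\hat\lambda_tb_k\langle\beta_k,\Delta_k\rangle .$$
Therefore
$$J_s(\Delta_k)\le J_s(\beta_k)\qquad\text{or}\qquad\|\Delta_k\|^2\le|\langle\beta_k,\Delta_k\rangle|.\tag{16}$$
In both cases $\|A\Delta_k\|^2\le\hat q=o_p(n)$.

In the first case, $\|\Delta_k\|^2\le\kappa(\epsilon n)\{\hat q+\epsilon nJ_s(\beta_k)\}$. By (15), this bound tends to $\omega(\epsilon)J_s(\beta_k)$, which is arbitrarily small since $\omega_0=0$.

In the second case, $\|\Delta_k\|\le\|\beta_k\|$, and so $\langle\Gamma\Delta_k,\Delta_k\rangle\to0$. As $\Gamma^{1/2}$ has dense range, $\langle\beta_k,\Delta_k\rangle\to0$.

Thus $\bar\beta\to\beta$ in probability.

*Step 3: $\Pr(\hat\lambda_s<1/2)\to0$.* We argue on the event $\hat\lambda_s<1/2$. Put
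$$\lambda'=(1,\hat\lambda_t),\qquad\lambda''=(\hat\lambda_s,\hat\lambda_t/2),\qquad B=\hat\Phi-\Phi',\qquad x=\hat\lambda_tJ_t(\beta).$$
The contribution of block 1 alone shows that
$$B\ge\max\{d_1(1)\log(1/\hat\lambda_s),\ \tfrac38d_1(\hat\lambda_s)\}\to\infty .$$
At each of $\hat\lambda,\lambda',\lambda''$ we thus have $d=O(B)$ by (i), $w^4=o_p(B)$ by (ii), and $q\le J_s(\beta)+x$. Hence $\mathcal E=o_p(B+x)$ at these points. Since $K$ is fixed, Step 2 gives
$$\hat q\ge\hat\lambda_tJ_t(\bar\beta)\ge(1-o_p(1))x .$$

By (7) and (iii),
$$\hat\tau(\hat\tau-\tau')/\nu\le B/2+\tau'\sqrt{B/(2\nu)}=B/2+o_p(B).$$
So (9) gives $B/6\le o_p(B+x)$.

Next, (8) gives $\Phi(\lambda'')-\hat\Phi\le\frac32\hat d=O(B)$, and $q(\lambda'')\le J_s(\beta)+x/2$. So (11), applied to $\lambda''$, gives $x/4\le O(B)+o_p(B+x)$.

Together these inequalities imply $B+x\le o_p(B+x)$. The event therefore has vanishing probability.

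*Step 4: the noise.* Let $M(\lambda)=A^*A+\lambda P_s$ and $f(\lambda)=M(\lambda)^{-1}A^*\xi_k$. Then
$$\|\hat\beta_k-\bar\beta_k\|=\|(M(\hat\lambda_s)+\hat\lambda_tb_kI)^{-1}A^*\xi_k\|\le\|f(\hat\lambda_s)\| .$$
For $\lambda\ge n$,
$$\|f(\lambda)\|^2\le\kappa(n)\,\xi_k^\top AM(n)^{-1}A^*\xi_k=O_p(1/n),$$
because the matrix in this quadratic form has trace at most $m+\|A\|_{HS}^2/(n\alpha_{m+1})$.

Conditionally on the covariates, differentiation as in Lemma A.3 gives $E\|\lambda\,\partial_\lambda f\|^2\le\operatorname{tr}M(\lambda)^{-1}$. Hence
$$E\sup_{1/2\le\lambda\le n}\|f(\lambda)-f(n)\|\le\int_{1/2}^n\lambda^{-3/2}\Big(\sum_j\min\{\lambda\kappa(\lambda),1/\alpha_j\}\Big)^{1/2}d\lambda .$$
By (15), almost surely $\lambda\kappa(\lambda)\le n\kappa(n)=O(1)$ on this range, and $\lambda\kappa(\lambda)\to0$ for each fixed $\lambda$. The integral tends to zero by dominated convergence. With Steps 2 and 3, this proves the claim. ∎

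### A.6 Proof of Theorem 3.4 b)

Pass to a subsequence with $K_n\to\infty$, and put $\theta_j=\langle\theta,e_j\rangle$. We first construct a covariate for which the estimate is large at one sample size, and then iterate.

Choose $h$ such that $\theta_{h+1}\ne0$ and $\theta_j\ne0$ for some $m<j\le h$. Fix $\epsilon\in(0,1)$ and put
$$\lambda_0=\epsilon^2/\alpha_{h+2},\qquad L=8\{2+m'(h+2)\}.$$
Since $\theta_g\to0$ and $\alpha_g\to\infty$, we can choose $g>h+2$ with
$$\gamma:=\alpha_g(\theta_{h+1}+\theta_g)^2/4>L/\lambda_0 .$$
Let $F=\operatorname{span}(e_1,\dots,e_h,\ e_{h+1}+e_g)$, with projector $\Pi_F$, and let $\Gamma_F$ be any positive definite operator on $F$. In Steps 1–3, $X$ is centered Gaussian with covariance
$$\Gamma_F+(\epsilon/n)\,e_{h+2}\otimes e_{h+2}.$$
Constants may depend on all these choices, but not on $n$. We have $\operatorname{rank}A\le h+2$ and $Ae_j=0$ for $j>g$. With probability tending to one, also $\|A\|^2\lesssim n$ and $\|Av\|^2\gtrsim n\|\Pi_Fv\|^2$ for all $v$. As $\ker J_s\subset F$, this implies $\kappa(n)\lesssim1/n$.

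We claim that, with probability tending to one,
$$\inf_{\lambda_s\ge\lambda_0}\ell\ \ge\ \inf\ell+2.\tag{17}$$
To prove this, suppose that $\hat\lambda$ satisfies $\hat\lambda_s\ge\lambda_0$ and $\ell(\hat\lambda)\le\inf\ell+2$. The estimates below are uniform over such points.

*Step 1: an upper bound for $\hat\lambda_s$.* We have
$$\Phi(1,1)\lesssim\sum_k\log\{1+Cn/(1+b_k)\}=O(\sqrt n)$$
and $\hat w^4=o(n)$. So (10) gives $\hat q=o_p(n)$, and we may assume $\hat\sigma^2\le4$.

Put $u=\hat\beta_{m'+1}$. Since $A$ has bounded rank, $\|A(u-\theta)\|\le\sqrt{\hat q}+O_p(1)$. Hence $\Pi_Fu\to\Pi_F\theta$. By the choice of $h$, $J_s(\hat\beta)$ is bounded away from zero.

Halving $\hat\lambda_s$ reduces $V$ by at least $\hat\lambda_sJ_s(\hat\beta)/2$, as is seen by inserting $\hat\beta$ into (2). It thus reduces $\nu\log V$ by at least $\hat\lambda_sJ_s(\hat\beta)/8$. It replaces $G_k$ by a matrix dominated by $(1+x_k)G_k$, where
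$$x_k=\min\{1,\ \alpha_g\hat\lambda_s/(\hat\lambda_tb_k)\}$$
and $x_k=1$ if $b_k=0$. So it raises the determinant term of $\ell$ by at most $\sum_kx_k\hat\tau_k$. Since $\ell$ cannot fall by more than 2,
$$\hat\lambda_sJ_s(\hat\beta)\le8\Big(2+\sum_kx_k\hat\tau_k\Big).\tag{18}$$

*Step 2: $\hat\lambda_t\to\infty$ in probability.* Suppose $\hat\lambda_t\le\Lambda$ for a constant $\Lambda$. For $k>m'$,
$$(Ae_1)(Ae_1)^\top\preceq\hat\lambda_tb_kG_k\preceq AA^*,$$
so $\|G_k\|\asymp n/(\hat\lambda_tb_k)$. All blocks have bounded rank, and therefore
$$\hat\tau\asymp\hat d\asymp\min\{K,(n/\hat\lambda_t)^{1/(2m')}\}\to\infty .$$
By (18), $\hat\lambda_s=O(\hat d)$.

Compare $\hat\lambda$ with $\lambda'=(\hat\lambda_s,4\Lambda)$. All but $O(\sqrt{\hat d})$ blocks satisfy $\Lambda b_k\ge\alpha_g\hat\lambda_s$, and for these $G_k'\preceq G_k/2$. By (8),
$$\hat\Phi-\Phi'\ge(3/8-o(1))\hat d .$$
The other terms in (9) are of smaller order:

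- Since $\hat\tau\le(h+2)K$ and $\nu\ge4nK$, we have $\hat\tau^2/\nu=O(\hat d/n)$.
- By (16), $\kappa(n)\lesssim1/n$ and $\hat q=o_p(n)$, we have $\|\bar\beta_{m'+1}\|=O_p(1)$. The other blocks of $\bar\beta$ vanish, so $q'-\hat q\le4\Lambda J_t(\bar\beta)=O_p(1)$.
- At both points, $d+q=O(\hat d)$ and $w^4=O(\log\hat d)$. Hence $\mathcal E_*=o_p(\hat d)$.

Thus (9) gives $\hat d/4\le o_p(\hat d)$, and the event $\hat\lambda_t\le\Lambda$ has vanishing probability.

*Step 3: proof of (17).* As $\sum_{k>m'}1/b_k<\infty$, Step 2 and (18) give
$$\hat\lambda_s\{J_s(\hat\beta)-o_p(1)\}\le L .$$
In particular, $\hat\lambda_s/\hat\lambda_t\to0$. Put $u_j=\langle u,e_j\rangle$. Since $A(e_{h+1}-e_g)=0$, the normal equations imply
$$(\hat\lambda_s\alpha_{h+1}+\hat\lambda_tb_{m'+1})u_{h+1}=(\hat\lambda_s\alpha_g+\hat\lambda_tb_{m'+1})u_g .$$
By Step 1, $u_{h+1}+u_g\to\theta_{h+1}+\theta_g$. Hence $u_g\to(\theta_{h+1}+\theta_g)/2$ and $J_s(\hat\beta)\ge\gamma-o_p(1)$. It follows that $\hat\lambda_s\le L/\gamma+o_p(1)$. Since $L/\gamma<\lambda_0$, this proves (17).

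*Step 4: completing the covariance.* Fix a large $n$. Add to $X$ an independent centered Gaussian process that is orthogonal to $F$ and $e_{h+2}$ and whose covariance has trace at most $\eta$. As $\eta\to0$, the changes in $A$ and $z$ tend to zero in probability, uniformly over such processes, while $Q$ is unchanged.

Each $S_\lambda$ then converges. The convergence is uniform on $\lambda_s\ge\lambda_0$, where the unperturbed operators $A^*A+\lambda_sP_s+\lambda_tb_kI$ are bounded below by $1/\kappa(\lambda_0)$. The blocks $k>K$ keep $V$ bounded away from zero. So $\ell$ is a continuous function of $(S,z)$, with values in $(-\infty,\infty]$, on a compact set containing all these pairs.

Consequently, the left side of (17) converges, and $\inf\ell$ can increase only by a vanishing amount. For small $\eta$, the gap in (17) still exceeds one with probability as close to one as we wish. On that event, the REML estimate satisfies $\hat\lambda_s<\lambda_0$.

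*Step 5: the first block is large.* Let $Af$, with $f\in F$, be the projection of $Ae_{h+2}$ on $A(F)$. The vector $Ae_{h+2}$ is $N(0,\epsilon I/n)$ and independent of $A|_F$. Hence $\|A(e_{h+2}-f)\|^2\to\epsilon$ and $f\to0$ in probability as $n\to\infty$. Put
$$v=\frac{e_{h+2}-f}{\|A(e_{h+2}-f)\|},\qquad a=Av .$$
Then $a$ is a unit vector orthogonal to $A(F)$, and $\lambda_0J_s(v)\to\epsilon$. Neither $v$ nor $a$ is affected by Step 4. For large $n$ and then small $\eta$, with probability as close to one as we wish,
$$\lambda_0J_s(v)\le2\epsilon,\qquad\|A^*a\|\le\|A(I-\Pi_F)\|\le2\sqrt\epsilon .$$

Condition on such covariates, and let $H_\lambda$ now denote the hat matrix of block 1 at $\lambda_s=\lambda$. We have
$$\|(I-H_\lambda)a\|^2\le a^\top(I-H_\lambda)a\le\lambda J_s(v)$$
and $\lambda\,\partial_\lambda H_\lambda=-H_\lambda(I-H_\lambda)$. Therefore
$$E\sup_{\lambda\le\lambda_0}|a^\top(I-H_\lambda)\xi_1|\le\int_0^{\lambda_0}\sqrt{\lambda J_s(v)}\,\frac{d\lambda}\lambda\le3\sqrt\epsilon .$$
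The variable $a^\top\xi_1$ is standard normal. So with probability at least $1-5\epsilon^{1/4}$, the supremum is at most $\epsilon^{1/4}$ and $|a^\top\xi_1|\ge2\epsilon^{1/4}$.

Since $\beta_1=0$, we have $a^\top H_{\hat\lambda_s}\xi_1=\langle A^*a,\hat\beta_1\rangle$. We conclude that for every sufficiently large $n$ there is an $\eta>0$ such that
$$\Pr\big(\|\hat\beta-\beta\|\ge\tfrac12\epsilon^{-1/4}\big)\ge1-6\epsilon^{1/4}\tag{19}$$
for every completion in Step 4 with trace at most $\eta$.

*Step 6: iteration.* At stage $l$, suppose that $\Gamma$ has been defined as a positive definite operator on $\operatorname{span}(e_1,\dots,e_h)$, with $h$ as above. Put $\epsilon=2^{-l}$ and choose $g$. Assign a positive eigenvalue to $(e_{h+1}+e_g)/\sqrt2$; this determines $\Gamma_F$. Choose $n_l>n_{l-1}$ and $\eta_l$ such that (19) holds, and assign the eigenvalue $\epsilon/n_l$ to $e_{h+2}$.

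Then choose $h'>g$ with $\theta_{h'+1}\ne0$. Assign positive eigenvalues to $(e_{h+1}-e_g)/\sqrt2$ and to the unused $e_j$ with $j\le h'$. Continue with $h'$ in place of $h$.

Each eigenvalue can be taken arbitrarily small when it is assigned, in the case of $\epsilon/n_l$ by enlarging $n_l$. We can thus ensure, for every $l$, that all eigenvalues assigned after $\epsilon/n_l$ sum to at most $\eta_l$. We can also ensure that the square root of the $j$-th assigned eigenvalue, multiplied by the $C^j$ norm of its eigenfunction, is at most $2^{-j}$.

The eigenfunctions form an orthonormal basis of $L^2$, so $\ker\Gamma=\{0\}$. The Gaussian series defining $X$ converges almost surely in every $C^j$. Finally, (19) holds at $n=n_l$ with $\epsilon=2^{-l}$ for every $l$. ∎
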